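\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\ban}{\mathrm{bandit}}

\title{The Minimax Regret of Bounded Recall\\ Against Adaptive Opponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player has recall $m$ if its mixed strategy depends only on what it did and observed in the last $m$ rounds. We determine, up to logarithmic factors, the minimax regret of such a player against an opponent who reacts to its play. With $K$ actions and $T$ rounds, it is $\sqrt T+T\sqrt{\min\{K,m\}}/m$ under full feedback and $\min\{T,\sqrt{KT}+KT/m\}$ under bandit feedback. For fixed $K$, the long-run regret per round is therefore of order $1/m$, up to a factor $\log m$, whereas earlier guarantees are of order $1/\sqrt m$. The upper bounds come from mutation-bias learning: the player imitates its own recent actions, and a small mutation term pays for the resulting sampling noise. The lower bounds hold for all rules, including those which read a clock or encode information in their actions.
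\end{abstract}

\section{Introduction}

No-regret algorithms usually carry a summary of the whole past from one round to the next. Many learners cannot do this. A sequence model acts on a context window of fixed length, and a system subject to a data retention limit has to recompute its policy from recent logs. Game theory calls this restriction \emph{bounded recall}, \cite{lehrer88,aumann}. It is a serious one: the familiar better-reply and mean-based algorithms, when run on a sliding window, incur constant regret per round however long the window is, \cite{zap,sv}.

Lehrer and Solan \cite{ls} showed that suitably designed bounded-recall strategies have small long-run regret against every opponent. This leaves the quantitative question of how small the regret can be for a given recall $m$. Restarting an ordinary algorithm every $m$ rounds gives order $1/\sqrt m$ per round. Schneider and Vodrahalli \cite{sv} proved that this is optimal if the window contains payoff vectors only, and asked what happens under bandit feedback. In a repeated game, however, the window also contains the player's own actions, and under bandit feedback the payoffs cannot be interpreted without them. Actions can pass information from one window to the next, so the lower bound of \cite{sv} no longer applies. On the other hand, the opponent sees these actions and hence knows the player's entire state. To our knowledge, the optimal regret in this situation has not been determined for either kind of feedback, even with two actions.

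\subsubsection*{Contribution}

We determine it for all numbers of actions $K$, recalls $m$ and horizons $T$. Up to logarithmic factors, the minimax regret against adaptive opponents is
\begin{equation}\label{eq:rates}
\rho_{\full}=\sqrt T+\frac{T\sqrt{\min\{K,m\}}}{m},
\qquad
\rho_{\ban}=\min\Big\{T,\ \sqrt{KT}+\frac{KT}{m}\Big\}
\end{equation}
under full and bandit feedback, respectively (theorem \ref{thm:main}). For $K\le m$, the long-run rates are $\sqrt K/m$ and $K/m$ per round. Both improve on restarting by a factor of about $\sqrt{m/K}$, and no further polynomial improvement is possible.

Our starting point is the mutation-bias learning (MBL) of Bauer, West, Alonso and Broom \cite{mbl}. They add a linear mutation term to Cross learning in order to stabilise interior equilibria in self-play, and they consider neither regret nor recall. We use two features of their update. First, it is affine in the current strategy, with coefficients that can be read off the action and payoff of a single round. It can therefore be unrolled and cut off after $m$ rounds. Second, the mutation term matters most for rarely played actions, which are the ones that imitation is in danger of losing. We show that mutation of order $\theta^2$ per action compensates for the noise of imitation at rate $\theta$, over any horizon. Under full feedback, the same inequality also proves that the process forgets its distant past, although the update is then no longer a contraction.

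Section \ref{sec:prelim} fixes the model. Section \ref{sec:mbl} gives the two learning rules and their guarantees, and section \ref{sec:lower} gives the matching lower bounds. All proofs are in appendix \ref{app}.

\subsubsection*{Related work}

The closest results are those of \cite{ls} and \cite{sv}. The former characterises the sets that are approachable with bounded recall and deduces the existence of almost regret-free strategies. The latter gives a stationary rule with regret $O(\sqrt{\log K/m})$ per round under full feedback. We use that rule when $K$ is comparable to $m$ or larger, and our lower bound shows that seeing one's own actions does not help there, up to logarithms. The use of actions as a substitute for memory is an old theme in repeated games, e.g., \cite{lehrer88,hmc}. Discounting followed by truncation is used in \cite{fh} to obtain calibrated forecasts with finite recall.

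A different restriction bounds the number of bits in a private memory. For this model, Peng and Rubinstein \cite{pr} show that roughly $\sqrt K$ bits are necessary and sufficient for sublinear regret against adaptive opponents under full feedback. A window of payoff vectors holds many more bits than that, but it is public and cannot be written to at will. Their bounds thus do not transfer to our model in either direction.

Several of our tools have precedents in learning with perfect recall. Mixing towards the uniform distribution is the fixed-share step of \cite{hw}. A bias that offsets the variance of bandit estimates appears in Exp3.P, \cite{auer}, and in the linear update rules of Zimmert and Marinov \cite{zm}, one of which needs no importance weights. Regret bounds for a two-action relative of Cross learning are proved in \cite{gps}. Our full-feedback weights are sums, over starting times, of products of linear factors, as in the Prod and sleeping-experts methods, \cite{cms,bm}. The lower bound uses a hypercube of alternatives and Fano's inequality in the standard way, \cite{ct}. Its new ingredient is an opponent against whom every unit of information placed in the window costs a fixed amount of regret.

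\section{Preliminaries}\label{sec:prelim}

Throughout, $K,m,T\ge2$ are integers and logarithms are natural.

\paragraph{Repeated play.}
The player has actions $A=\{1,\dots,K\}$. In round $t\ge1$ the opponent chooses a payoff vector $r_t\in[0,1]^A$, and the player simultaneously draws an action $a_t$ from a mixed strategy $x_t$. The opponent is \emph{adaptive}: it knows the player's rule, may randomise, and may use all earlier actions and payoffs. We write $\EE_t$ for the expectation given rounds $1,\dots,t-1$ and $r_t$, that is, over the draw of $a_t$.

\paragraph{Feedback and recall.}
The \emph{record} of round $t$ is $R_t=(a_t,r_t)$ under \emph{full feedback} and $R_t=(a_t,r_t(a_t))$ under \emph{bandit feedback}. Records with $t\le0$ are blank. A \emph{rule with recall $m$} is a sequence of measurable maps $\sigma_t$ with
\[
x_t=\sigma_t(H_t),\qquad H_t=(R_{t-m},\dots,R_{t-1}).
\]
Each action is drawn with fresh randomness, and nothing outside the window $H_t$ is retained. The rule is \emph{stationary} if $\sigma_t$ does not depend on $t$.

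\paragraph{Regret.}
The regret after $T$ rounds is
\[
\Reg_T=\max_{a\in A}\sum_{t=1}^T\big(r_t(a)-r_t(a_t)\big).
\]
The minimax values $V_{\full}$ and $V_{\ban}$ are the infimum over rules with recall $m$ of the supremum over opponents of $\EE[\Reg_T]$, under the respective feedback.

\paragraph{Cross learning with mutation.}
After playing $a_t$ and receiving a non-negative payoff $r$, the direct policy update of \cite{mbl} sets
\begin{equation}\label{eq:dpu}
x(a)\leftarrow(1-\theta r)\,x(a)+\theta r\,\ind[a_t=a]+\theta M\big(c(a)-x(a)\big).
\end{equation}
Here $\theta$ is a learning rate, $M$ a mutation strength and $c$ a fixed interior strategy. The case $M=0$ is Cross learning, \cite{cross}.

\section{Mutation-bias learning with bounded recall}\label{sec:mbl}

Both of our rules recompute their weights from the window in every round, as in alg.\ \ref{alg}. Each record contributes an imitation term $b_s$ to the action that was played and a mutation term $\mu$ to every action. The weights are then multiplied by factors $u_s(a)$. For a blank record we set $b_s=0$ and $u_s(a)=1-\theta$. The coefficients depend on the record $R_s$ alone, so both rules are stationary and have recall $m$.

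\begin{algorithm}[h]
\caption{MBL on a window of $m$ records}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} learning rate $\theta$ and mutation term $\mu=12\theta^2$.
\FORALL{rounds $t$}
\STATE Set $w(a)\leftarrow0$ for all $a\in A$.
\FOR{$s=t-m,\dots,t-1$}
\STATE Set $w(a)\leftarrow u_s(a)\big(w(a)+b_s\ind[a_s=a]+\mu\big)$ for all $a\in A$.
\ENDFOR
\STATE Draw $a_t$ from $x_t=w/\sum_a w(a)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{MBL with bandit feedback (MBL-B).}
This variant uses
\begin{equation}
b_s=\theta\big(1+r_s(a_s)\big),\qquad u_s(a)=1-b_s.
\end{equation}
It is the windowed counterpart of \eqref{eq:dpu} with uniform $c$ and $M=12K\theta$. The payoffs are shifted by one so that old records fade even while all payoffs are zero.

\paragraph{MBL with full feedback (MBL-F).}
When all payoffs are visible, selection need not work through imitation and can be made faster. This variant uses
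\begin{equation}
b_s=\theta,\qquad u_s(a)=1-\theta+\eta\big(r_s(a)-r_s(a_s)\big),\qquad \eta=\sqrt K\,\theta.
\end{equation}
Imitation now ignores payoffs and serves only to copy the strategy into the window. The payoffs are centred at $r_s(a_s)$ because this number is part of the record, whereas the mean payoff under $x_s$ is not.

\subsubsection*{Regret of MBL-B and MBL-F}

The following guarantees are proved in appendix \ref{app:upper}.

\begin{prop}\label{prop:upper}
Let $\theta>0$ satisfy $24K\theta\le1$ and $\theta m\ge16\log(1/\theta)$. Then for every $T$ and every adaptive opponent,
\begin{align}
\text{MBL-B:}\qquad&\EE[\Reg_T]\le\frac{3\log(1/\theta)}{\theta}+27K\theta T,\label{eq:upB}\\
\text{MBL-F:}\qquad&\EE[\Reg_T]\le\frac{3\log(1/\theta)}{\sqrt K\,\theta}+29\sqrt K\,\theta T.\label{eq:upF}
\end{align}
In particular, if $m\ge384K\log m$, the choice $\theta=16(\log m)/m$ gives, for all $T$ at once, the respective bounds
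\begin{equation}\label{eq:tuned}
m+432\,\frac{K\log m}{m}\,T\qquad\text{and}\qquad
\frac{m}{\sqrt K}+464\,\frac{\sqrt K\log m}{m}\,T.
\end{equation}
\end{prop}

\begin{rem}
Suppose that all players of a finite game, with payoffs in $[0,1]$ and at most $K$ actions each, use MBL-B with this tuning. Each of them faces an adaptive opponent. Hence the expected empirical distribution of play is a coarse correlated $\varepsilon$-equilibrium with $\varepsilon=m/T+432K(\log m)/m$. The players need no clock and observe nothing but their own actions and payoffs.
\end{rem}

\paragraph{Mutation sets the price of forgetting.}
The rates have a simple interpretation. To fit into the window, the weights have to be renewed at a rate $\theta$ of about $1/m$. Renewal by sampling lowers the logarithm of a weight $w(a)$ by about $\theta^2/w(a)$ per round, on average. Mutation raises it by about $\mu/w(a)$. A mutation term of order $\theta^2$ thus compensates at every size of $w(a)$, while adding only order $K\theta^2$ to the total weight. Dividing this by the speed of selection, which is $\theta$ for MBL-B and $\sqrt K\theta$ for MBL-F, gives $K\theta$ and $\sqrt K\theta$.

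For MBL-F there is a further difficulty. The factors $u_s(a)$ can exceed one, so the contribution of an old record can grow exponentially. We show that its \emph{share} of the weight nevertheless decays. A large weight is diluted by imitation, and a small weight is diluted by mutation.

\section{Optimality of the rates}\label{sec:lower}

A rule could try to store information more efficiently than MBL does. It could write a code into its actions, or provoke reactions of the opponent and read them back later. The next result, proved in appendix \ref{app:lower}, shows that no such device gains more than logarithmic factors.

\begin{prop}\label{prop:lower}
Let $L=\max\{1,\log K\}$. For every rule with recall $m$, stationary or not, and every $T$, there is an adaptive opponent with payoffs in $\{0,1\}$ such that
\begin{align*}
\text{under full feedback:}\qquad&\EE[\Reg_T]\ge\frac{T}{1296}\cdot\frac{\sqrt{\min\{K,m\}}}{m},\\
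\text{under bandit feedback:}\qquad&\EE[\Reg_T]\ge\frac{T}{24}\min\Big\{1,\frac{K}{58\,mL}\Big\}.
\end{align*}
\end{prop}

\paragraph{A hidden target.}
The opponent picks a secret mixed strategy $p$ close to the uniform one. It then tilts the payoffs in favour of the actions which the player currently uses less than $p$ does, and against the others. The player avoids regret only by keeping $x_t$ close to $p$, and for this the window must contain order $K$ bits about $p$. But while $x_t$ is close to $p$, the records are almost pure noise. To make them informative, the player has to move away from $p$, and this costs regret. The two feedback models differ in how strongly the opponent can tilt the payoffs without giving $p$ away.

Together with known results, the two propositions determine the minimax regret (appendix \ref{app:main}).

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $K,m,T\ge2$ and with the rates \eqref{eq:rates},
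\[
c\,\rho_{\full}\le V_{\full}\le C\rho_{\full}\log(KT),
\qquad
\frac{c\,\rho_{\ban}}{\log K}\le V_{\ban}\le C\rho_{\ban}\log(KT).
\]
The upper bounds are attained by stationary rules.
\end{thm}

\begin{rem}
Let $K\le T^{\alpha}$ for a fixed $\alpha<1$. Up to logarithmic factors, the shortest window that achieves the regret of perfect recall then has length $\sqrt{KT}$. This threshold is the same under both kinds of feedback, although the regrets to be matched, $\sqrt T$ and $\sqrt{KT}$, are different.
\end{rem}

\section{Discussion}

Against an opponent who observes the play, the value of remembering one's own actions depends on how the window compares with the number of actions. Up to logarithms, it is worth nothing under full feedback if $m\le K$, and it reduces the long-run regret by a factor $\sqrt{m/K}$ if $m>K$. No code is needed to obtain this gain. Imitation with mutation already achieves it, and neither a clock nor a more elaborate rule can do polynomially better.

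Some questions remain. For fixed $K$, our upper and lower bounds on the long-run regret differ by a factor $\log m$, and under bandit feedback there is a further factor $\log K$ when $K$ grows. The lower bounds rely on the opponent being able to compute $x_t$. They make no claim about payoff sequences fixed in advance, or about players who keep a secret random seed outside the window. Finally, we have treated external regret only. The corresponding rates for internal regret would say how much recall is needed to learn correlated equilibria by regret minimisation.

{\small
\begin{thebibliography}{99}
\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.
\bibitem{aumann} R.~J. Aumann and S.~Sorin. Cooperation and bounded recall. \emph{Games and Economic Behavior}, 1(1):5--39, 1989.
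\bibitem{mbl} J.~Bauer, S.~West, E.~Alonso and M.~Broom. Mutation-bias learning in games. arXiv:2405.18190, 2024.
\bibitem{bm} A.~Blum and Y.~Mansour. From external to internal regret. \emph{Journal of Machine Learning Research}, 8:1307--1324, 2007.
\bibitem{cms} N.~Cesa-Bianchi, Y.~Mansour and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66:321--352, 2007.
\bibitem{ct} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.
\bibitem{cross} J.~G. Cross. A stochastic learning model of economic behavior. \emph{Quarterly Journal of Economics}, 87(2):239--266, 1973.
\bibitem{fh} D.~P. Foster and S.~Hart. Smooth calibration, leaky forecasts, finite recall, and Nash dynamics. \emph{Games and Economic Behavior}, 109:271--293, 2018.
\bibitem{gps} S.~Gadat, F.~Panloup and S.~Saadane. Regret bounds for Narendra--Shapiro bandit algorithms. arXiv:1502.04874, 2015.
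\bibitem{hmc} S.~Hart and A.~Mas-Colell. Stochastic uncoupled dynamics and Nash equilibrium. \emph{Games and Economic Behavior}, 57(2):286--303, 2006.
\bibitem{hw} M.~Herbster and M.~K. Warmuth. Tracking the best expert. \emph{Machine Learning}, 32:151--178, 1998.
\bibitem{lehrer88} E.~Lehrer. Repeated games with stationary bounded recall strategies. \emph{Journal of Economic Theory}, 46(1):130--144, 1988.
\bibitem{ls} E.~Lehrer and E.~Solan. Approachability with bounded memory. \emph{Games and Economic Behavior}, 66(2):995--1004, 2009.
\bibitem{pr} B.~Peng and A.~Rubinstein. Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673, 2023.
\bibitem{sv} J.~Schneider and K.~Vodrahalli. Online learning with bounded recall. In \emph{International Conference on Machine Learning}, 2024. arXiv:2205.14519.
\bibitem{zap} A.~Zapechelnyuk. Better-reply dynamics with bounded recall. \emph{Mathematics of Operations Research}, 33(4):869--879, 2008.
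\bibitem{zm} J.~Zimmert and T.~V. Marinov. Incentive-compatible bandits: Importance weighting no more. arXiv:2405.06480, 2024.
\end{thebibliography}
}

\appendix
\section{Proofs}\label{app}

We first record two published results, which are needed only for theorem \ref{thm:main}. We then prove the two propositions and the theorem.

\subsection{Two known bounds}

\begin{thm}[{\cite[theorem 5.1]{auer}}]\label{thm:auer}
For all $K\ge2$ and $T\ge1$ there is a distribution over payoff sequences on which every algorithm with bandit feedback has expected regret at least $\frac1{20}\min\{\sqrt{KT},T\}$.
\end{thm}

\begin{thm}[{\cite{sv}, \textsc{AverageRestart} with Hedge}]\label{thm:sv}
There is a stationary rule, depending only on the last $m$ payoff vectors, such that for all $T\ge m$ and all payoff sequences
\[
\max_a\sum_{t=1}^T\big(r_t(a)-\langle x_t,r_t\rangle\big)=O\big(T\sqrt{\log K/m}\big).
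\]
\end{thm}

The second bound holds for every sequence, and $\EE_t[r_t(a_t)]=\langle x_t,r_t\rangle$. It therefore bounds $\EE[\Reg_T]$ against adaptive opponents as well.

\subsection{Regret of MBL-B and MBL-F}\label{app:upper}

Assume the hypotheses of proposition \ref{prop:upper}. They imply $\theta\le1/48$ and $\theta\le\eta\le1/4$, so that $u_s(a)\in[1/2,2]$ in both variants. The weights computed in round $t$ are
\begin{equation}\label{eq:w}
w_t(a)=\sum_{s=t-m}^{t-1}\big(b_s\ind[a_s=a]+\mu\big)\prod_{j=s}^{t-1}u_j(a),
\qquad W_t=\sum_a w_t(a).
\end{equation}
The first window is blank, so $w_1(a)=\mu\sum_{j=1}^m(1-\theta)^j$. Hence
\begin{equation}\label{eq:start}
w_1(a)\ge\mu/2,\qquad W_1\le K\mu/\theta\le1.
\end{equation}
Let $d_t(a)$ be the term with $s=t-m$ in \eqref{eq:w}, which is about to leave the window. Put $w_t^+(a)=w_t(a)+b_t\ind[a_t=a]+\mu$. Then
\begin{equation}\label{eq:rec}
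w_{t+1}(a)=u_t(a)\big(w_t^+(a)-d_t(a)\big).
\end{equation}
Define the gain from the new record and the loss from the departing one by
\[
G_t(a)=\log\frac{w_t^+(a)}{w_t(a)},\qquad
D_t(a)=\log\frac{w_t^+(a)}{w_t^+(a)-d_t(a)}.
\]
Both are non-negative, and \eqref{eq:rec} becomes
\begin{equation}\label{eq:log}
\log w_{t+1}(a)-\log w_t(a)=\log u_t(a)+G_t(a)-D_t(a).
\end{equation}
Finally, let $\bar b_t(a)$ be the value that $b_t$ takes if $a_t=a$. It equals $\theta(1+r_t(a))$ for MBL-B and $\theta$ for MBL-F. Put
\[
q_t(a)=\bar b_t(a)\min\{2,1/W_t\}.
\]
This quantity is fixed under $\EE_t$. Since $1/W\ge2-W$ for $W>0$, we have
\begin{equation}\label{eq:q}
q_t(a)\ge\bar b_t(a)(2-W_t),\qquad\text{and also}\qquad q_t(a)\ge\frac{\theta}{1+W_t}.
\end{equation}

The first lemma is the step at which mutation pays for the sampling noise.

\begin{lemma}\label{lem:mut}
In both variants, $\EE_t[e^{-G_t(a)}]\le e^{-q_t(a)}$ for all $t$ and $a$.
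\end{lemma}
\begin{proof}
Write $w,x,b,q$ for $w_t(a),x_t(a),\bar b_t(a),q_t(a)$. As $x=w/W_t$, we have $xb\ge qw$. Therefore
\begin{align*}
\EE_t[e^{-G_t(a)}]
&=\frac{(1-x)w}{w+\mu}+\frac{xw}{w+b+\mu}
=\Big(1-\frac{\mu}{w+\mu}\Big)\Big(1-\frac{xb}{w+b+\mu}\Big)\\
&\le\exp\Big(-\frac{\mu+qw}{w+b+\mu}\Big).
\end{align*}
Moreover $q\le4\theta$ and $b+\mu\le3\theta$, so $\mu=12\theta^2\ge q(b+\mu)$. The last fraction is thus at least $q$.
\end{proof}

\begin{lemma}\label{lem:mass}
For MBL-B, $W_t\le1+12K\theta$ always. For MBL-F,
\[
\EE_t[W_{t+1}]\le(1-\theta)W_t+\theta(1+24K\theta)
\qquad\text{and}\qquad \EE[W_t]\le1+24K\theta.
\]
In particular, $\EE[W_t]\le2$ in both variants.
\end{lemma}
\begin{proof}
By \eqref{eq:rec}, $W_{t+1}\le\sum_a u_t(a)w_t^+(a)$. For MBL-B, using $b_t\ge\theta$, this gives
\[
W_{t+1}\le(1-b_t)(W_t+b_t+K\mu)\le(1-b_t)W_t+b_t(1+12K\theta).
\]
For MBL-F, we have $u_t(a_t)=1-\theta$ and $u_t(a)\le2$, so
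\[
W_{t+1}\le W_t\Big(1-\theta+\eta\big(\langle x_t,r_t\rangle-r_t(a_t)\big)\Big)+\theta+2K\mu.
\]
The term multiplied by $\eta$ has mean zero under $\EE_t$, and $2K\mu=24K\theta^2$. The uniform bounds follow from \eqref{eq:start} by induction.
\end{proof}

\begin{lemma}\label{lem:forget}
In both variants, $\EE[D_t(a)]\le\theta^2$ for all $t$ and $a$.
\end{lemma}
\begin{proof}
Fix $t$ and $a$, and drop $a$ from the notation. Since $w_t^+-d_t\ge\mu$,
\begin{equation}\label{eq:D}
D_t\le\log(1+d_t/\mu).
\end{equation}

\emph{MBL-B.} Every factor $u_j$ is at most $1-\theta$. Hence $d_t\le e^{-\theta m}\le\theta^{16}$, and the claim follows from \eqref{eq:D}.

\emph{MBL-F.} Let $\tau_0=\max\{1,t-m+1\}$. For $\tau_0\le\tau\le t$, let $o_\tau$ be the sum of those terms of $w_\tau$ in \eqref{eq:w} whose index satisfies $s\le t-m$. Let $f_\tau=o_\tau/w_\tau$ be their share. Note that $o_t=d_t$.

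In a round $\tau$ with $\tau_0\le\tau<t$, the departing term belongs to $o_\tau$ and the arriving term does not belong to $o_{\tau+1}$. The common factor $u_\tau$ cancels, so
\[
f_{\tau+1}=\frac{o_\tau-d_\tau}{w_\tau^+-d_\tau}\le\frac{o_\tau}{w_\tau^+}=f_\tau e^{-G_\tau}.
\]
Lemma \ref{lem:mut} with \eqref{eq:q}, and lemma \ref{lem:mass}, now give
\begin{align*}
\EE_\tau[f_{\tau+1}]&\le f_\tau\exp\Big(-\frac{\theta}{1+W_\tau}\Big),\\
\EE_\tau[1+W_{\tau+1}]&\le(1-\theta)(1+W_\tau)+3\theta
\le(1+W_\tau)\exp\Big(-\theta+\frac{3\theta}{1+W_\tau}\Big).
\end{align*}
Put $Y_\tau=f_\tau^{3/4}(1+W_\tau)^{1/4}$. In H\"older's inequality the two fractions in the exponents cancel, and we obtain
\[
\EE_\tau[Y_{\tau+1}]\le e^{-\theta/4}\,Y_\tau.
\]
If $t\ge m$, there are $m-1$ such steps, and $\EE[Y_{\tau_0}]\le3^{1/4}$ by Jensen's inequality. If $t<m$, there are $t-1$ steps, and the blank initial window has $f_1\le(1-\theta)^{m-t}$, so that $Y_1\le3^{1/4}e^{-\theta(m-t)/4}$. In either case
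\[
\EE[Y_t]\le3^{1/4}e^{-\theta(m-1)/4}\le2\cdot3^{1/4}\,\theta^4.
\]

It remains to compare $D_t$ with $Y_t$. If $f_t\le1/2$, then $D_t\le-\log(1-f_t)\le2f_t\le2Y_t$. If $f_t>1/2$, then \eqref{eq:D} and the inequality $\log(1+y)\le4y^{1/4}$ give $D_t\le4(W_t/\mu)^{1/4}\le8\mu^{-1/4}Y_t$. Thus $D_t\le8\mu^{-1/4}Y_t$ always, and
\[
\EE[D_t]\le16(3/\mu)^{1/4}\theta^4\le16\,\theta^{7/2}\le\theta^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:upper}]
Summing \eqref{eq:log} over $t$ gives, for every action $a$,
\[
\sum_{t=1}^T\big(\log u_t(a)+q_t(a)\big)
=\log\frac{w_{T+1}(a)}{w_1(a)}+\sum_{t=1}^T\big(q_t(a)-G_t(a)\big)+\sum_{t=1}^TD_t(a).
\]
We bound the expected maximum over $a$ of each term on the right.

The first term is at most $\log(2W_{T+1}/\mu)$ by \eqref{eq:start}. By lemma \ref{lem:mass} and Jensen's inequality, this has mean at most $\log(4/\mu)$.

Call the second term $S(a)$. Repeated use of lemma \ref{lem:mut} gives $\EE[e^{S(a)}]\le1$. Hence $\EE[\max_aS(a)]\le\log\sum_a\EE[e^{S(a)}]\le\log K$.

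The third term is non-negative, so its maximum is at most its sum over $a$. By lemma \ref{lem:forget}, that sum has mean at most $K\theta^2T$.

Since $4K/\mu\le\theta^{-3}$, we conclude that
\begin{equation}\label{eq:master}
\EE\Big[\max_a\sum_{t=1}^T\big(\log u_t(a)+q_t(a)\big)\Big]\le3\log(1/\theta)+K\theta^2T.
\end{equation}
We now bound the summands from below, using \eqref{eq:q} and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$.

\emph{MBL-B.} Here $\log u_t(a)\ge-\theta(1+r_t(a_t))-4\theta^2$. By lemma \ref{lem:mass}, $q_t(a)\ge\theta(1+r_t(a))-24K\theta^2$. As $K\ge2$,
\[
\log u_t(a)+q_t(a)\ge\theta\big(r_t(a)-r_t(a_t)\big)-26K\theta^2.
\]
Substituting this into \eqref{eq:master} and dividing by $\theta$ proves \eqref{eq:upB}.

\emph{MBL-F.} Here $|u_t(a)-1|\le2\eta$, so
\[
\log u_t(a)+q_t(a)\ge\eta\big(r_t(a)-r_t(a_t)\big)-4\eta^2-\theta(W_t-1).
\]
The quantity $\theta(W_t-1)$ does not depend on $a$ and has mean at most $24K\theta^2$. Since $\eta^2=K\theta^2$, \eqref{eq:master} gives $\eta\,\EE[\Reg_T]\le3\log(1/\theta)+29K\theta^2T$, which is \eqref{eq:upF}.

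Finally, let $m\ge384K\log m$ and $\theta=16(\log m)/m$. Then $24K\theta\le1$ and $\log(1/\theta)\le\log m$. Both hypotheses hold, and \eqref{eq:tuned} follows.
\end{proof}

\subsection{The lower bounds}\label{app:lower}

\begin{proof}[Proof of proposition \ref{prop:lower}]
Fix a rule with recall $m$, and put $N=\min\{K,m\}$. We treat both feedback models together, with the parameters
\[
\begin{array}{llll}
\text{full feedback:}&\kappa=N^{-1/2},\quad&\delta^2=N/(54m),&\Lambda=3\kappa K;\\[3pt]
\text{bandit feedback:}\quad&\kappa=1,&\delta^2=\min\{1,K/(58mL)\},\quad&\Lambda=5L.
\end{array}
\]
In both cases $\kappa,\delta\in(0,1]$ and
\begin{equation}\label{eq:param}
m\delta^2\Big(2+\frac{\kappa\Lambda}{12}\Big)\le\frac K{24},
\end{equation}
because the bracket is at most $9K/(4N)$ in the first case and at most $29L/12$ in the second.

\emph{The opponent.}
Let $n=\lfloor K/2\rfloor\ge K/3$ and draw $z$ uniformly from $\{-1,1\}^n$. Define a mixed strategy $p$ by
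\[
p(2i-1)=\frac{1+\delta z_i}{K},\qquad p(2i)=\frac{1-\delta z_i}{K}\qquad(1\le i\le n),
\]
with $p(K)=1/K$ if $K$ is odd. In round $t$ the opponent computes $x_t=\sigma_t(H_t)$ and sets
\[
\xi_t(a)=K\big(x_t(a)-p(a)\big),\qquad
\beta_t(a)=\max\big\{-1,\min\{1,\kappa\xi_t(a)\}\big\}.
\]
It draws the payoffs $r_t(a)$ as independent Bernoulli variables with means $(1-\beta_t(a))/2$. Expectations below include the draw of $z$.

\emph{Its regret.}
Let $\psi(\xi)=\min\{\kappa\xi^2,|\xi|\}$ and
\[
\gamma_t=\frac1K\sum_a\psi(\xi_t(a)),\qquad \bar\gamma=\frac1T\sum_{t=1}^T\EE[\gamma_t].
\]
Given $z$ and the earlier rounds, the mean of $\langle p,r_t\rangle-r_t(a_t)$ is
\[
\frac12\sum_a\big(x_t(a)-p(a)\big)\beta_t(a)=\frac{\gamma_t}{2}.
\]
The best action earns at least as much as $p$, so $\EE[\Reg_T]\ge T\bar\gamma/2$. Both bounds in the proposition equal $T\kappa\delta^2/24$. It therefore suffices to derive a contradiction from
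\begin{equation}\label{eq:contra}
\bar\gamma\le\kappa\delta^2/12.
\end{equation}
We do so by bounding the average mutual information $\bar I=\frac1T\sum_{t=1}^TI(z;H_t)$ from both sides.

\emph{The window must contain much information.}
Let $\hat z_{t,i}=1$ if $x_t(2i-1)\ge1/K$, and $\hat z_{t,i}=-1$ otherwise. This is a function of $H_t$. If $\hat z_{t,i}\ne z_i$, then $|\xi_t(2i-1)|\ge\delta$, and so $\psi(\xi_t(2i-1))\ge\kappa\delta^2$. By \eqref{eq:contra},
\[
\frac1{nT}\sum_{t,i}\Pr(\hat z_{t,i}\ne z_i)\le\frac{K\bar\gamma}{n\kappa\delta^2}\le\frac14.
\]
Let $h$ be the binary entropy function. Independence of the $z_i$ and Fano's inequality give
\[
I(z;H_t)\ge\sum_iI(z_i;H_t)\ge\sum_i\Big(\log2-h\big(\Pr(\hat z_{t,i}\ne z_i)\big)\Big).
\]
As $h$ is concave, and increasing on $[0,1/2]$, averaging over $t$ yields
\begin{equation}\label{eq:Ilow}
\bar I\ge n\big(\log2-h(1/4)\big)>\frac n8\ge\frac K{24}.
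\end{equation}

\emph{A single record contains little information.}
Let $Q$ be the law of a record in which the action is uniform and the payoffs are independent fair coins. Let $P_t$ be the law of $R_t$ given $z$ and all earlier rounds. We claim that
\begin{equation}\label{eq:one}
\KL(P_t\,\|\,Q)\le2\delta^2+\Lambda\gamma_t.
\end{equation}

The action contributes $\frac1K\sum_a\varphi(Kx_t(a))$ to this divergence, where $\varphi(y)=y\log y-y+1$. For $0\le y\le K$ we have
\[
\varphi(y)\le(y-1)^2\qquad\text{and}\qquad\varphi(y)\le L|y-1|.
\]
The first inequality follows from $\log y\le y-1$. The second follows from $y\log y\le0$ if $y\le1$, and from $\varphi(y)=\int_1^y\log v\,dv$ if $y\ge1$.

Fix $a$ and write $y=Kx_t(a)$, $\xi=\xi_t(a)$ and $\beta=\beta_t(a)$, so that $|y-1|\le\delta+|\xi|$. If $\kappa|\xi|\le1$, then $\psi(\xi)=\kappa\xi^2$ and $\varphi(y)\le2\delta^2+2\psi(\xi)/\kappa$. Otherwise $\psi(\xi)=|\xi|>1\ge\delta$ and $\varphi(y)\le2L\psi(\xi)$. The action thus contributes at most
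\begin{equation}\label{eq:act}
2\delta^2+2\max\{1/\kappa,L\}\,\gamma_t.
\end{equation}

Given $z$ and the earlier rounds, the payoffs are independent of the action. A Bernoulli variable with mean $(1-\beta)/2$ has divergence at most $\beta^2$ from a fair coin, and $\beta^2=\min\{\kappa^2\xi^2,1\}\le\kappa\psi(\xi)$.

Under full feedback, the payoffs therefore contribute at most $\sum_a\beta_t(a)^2\le\kappa K\gamma_t$. In this case $\max\{1/\kappa,L\}\le\sqrt K\le\kappa K$, and adding \eqref{eq:act} gives \eqref{eq:one}.

Under bandit feedback, the payoff contributes at most $\sum_ax_t(a)\beta_t(a)^2$. Here $\kappa=1$ and
\[
y\beta^2\le(2+|\xi|)\min\{\xi^2,1\}\le3\psi(\xi),
\]
so this contribution is at most $3\gamma_t$. Adding \eqref{eq:act} gives \eqref{eq:one}, since $2L+3\le5L$.

\emph{The window therefore contains too little information.}
Let $k=\min\{m,t-1\}$ be the number of non-blank records in $H_t$. The mutual information $I(z;H_t)$ is at most the expected divergence of their law, given $z$, from any fixed law. We take this fixed law to be $Q^{\otimes k}$.

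By the chain rule, the divergence is a sum of $k$ terms. In each term, one record is conditioned on $z$ and on the preceding records of the window. By convexity of the divergence, conditioning on $z$ and on \emph{all} earlier rounds can only increase the expectation of that term. Hence
\[
I(z;H_t)\le\sum_{s=t-k}^{t-1}\EE\big[\KL(P_s\,\|\,Q)\big].
\]
Each round $s$ occurs in at most $m$ windows. Averaging over $t$ and using \eqref{eq:one}, \eqref{eq:contra} and \eqref{eq:param} in turn, we obtain
\[
\bar I\le m\big(2\delta^2+\Lambda\bar\gamma\big)\le m\delta^2\Big(2+\frac{\kappa\Lambda}{12}\Big)\le\frac K{24}.
\]
This contradicts \eqref{eq:Ilow}.
\end{proof}

\subsection{The minimax rates}\label{app:main}

\begin{proof}[Proof of theorem \ref{thm:main}]
\emph{Lower bounds.}
If all payoffs are independent fair coins, every rule earns $T/2$ in expectation. Comparing with the better of the first two actions gives
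\[
V_{\full}\ge\tfrac12\,\EE\Big|\sum_{t=1}^T\big(r_t(1)-r_t(2)\big)\Big|=\Omega(\sqrt T).
\]
Proposition \ref{prop:lower} supplies the other term of $\rho_{\full}$. Under bandit feedback,
\[
\rho_{\ban}\le\min\{T,\sqrt{KT}\}+\min\{T,KT/m\}.
\]
The first term is $O(V_{\ban})$ by theorem \ref{thm:auer}. The second is $O(V_{\ban}\log K)$ by proposition \ref{prop:lower}.

\emph{Upper bounds.}
Let $m^*=\big\lceil\sqrt{T\min\{K,T\}}\,\big\rceil$. If $m>m^*$, replacing $m$ by $m^*$ increases each rate in \eqref{eq:rates} by a factor of at most two. A rule may ignore part of its window, so we may assume $m\le m^*$. Then $m\le T$ and $m\le2\sqrt{KT}$.

Suppose first that $m\ge384K\log m$. Then $\min\{K,m\}=K$, and \eqref{eq:tuned} gives
\[
V_{\ban}\le2\sqrt{KT}+432\,\frac{KT}{m}\log T,
\qquad
V_{\full}\le2\sqrt T+464\,\frac{T\sqrt K}{m}\log T.
\]
Together with $\Reg_T\le T$, these are the claimed bounds.

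Suppose now that $m<384K\log m$. Under bandit feedback, every rule has regret at most $T\le384\,\rho_{\ban}\log T$. Under full feedback, we have $m\le384\min\{K,m\}\log m$, so theorem \ref{thm:sv} gives
\[
V_{\full}=O\Big(T\sqrt{\frac{\log K}{m}}\Big)
=O\Big(\frac{T\sqrt{\min\{K,m\}}}{m}\sqrt{\log K\log m}\Big)
=O\big(\rho_{\full}\log(KT)\big).
\]
All of these bounds are attained by stationary rules.
\end{proof}

\end{document}
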